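# Sharp Hölder Stability for Conditional Value-at-Risk in Stochastic Programs with Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how Conditional Value-at-Risk in two-stage mixed-integer programs responds to perturbations of the distribution of the right-hand side. We assume rational recourse matrices, complete recourse and dual feasibility. For distributions with uniformly bounded moments of order $p>1$, the objective is Hölder continuous in a polyhedral discrepancy with exponent $\min\{1-1/p,\ p/(p+r)\}$, where $r$ is the rank of the integer part of the recourse matrix. The estimate is uniform in the first-stage decision and allows mass on the discontinuities of the recourse function. In the worst case over models it is sharp, jointly in the discrepancy and the probability level. We also determine the best exponents for two other distances used in stochastic integer programming, and characterize continuity under weak convergence with convergence of first moments.

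**Key words.** Stochastic integer programming – conditional value-at-risk – quantitative stability – discrepancy

**Mathematics Subject Classification:** 90C15, 90C11, 90C31

## 1. Introduction

The distribution in a stochastic program is usually estimated, and it is usually discretized before computations begin. One therefore needs to know how an error in the distribution affects the optimization problem. Integer recourse makes this question delicate, because the total costs $Z(x,h)$ of a decision $x$ jump as the random right-hand side $h\in\mathbb R^s$ varies. We address it for the mean-risk model

$$\min_{x\in X}\ \mathbb E\,Z(x,h)+\rho\,\mathrm{CVaR}_\alpha\big(Z(x,h)\big),\qquad \rho\ge0,\ \alpha\in(0,1).\tag{1}$$

Throughout, the recourse matrices are rational, recourse is complete, and the relaxed second stage is dual feasible.

Schultz and Tiedemann [18, Propositions 4.11 and 4.12] proved joint continuity of the risk term and deduced qualitative stability. They use weak convergence of measures with bounded moments of order $p>1$, and require the limit to put no mass on the discontinuities of the costs. Claus, Krätschmer and Schultz [5] extended this to law-invariant convex risk functionals under uniform integrability. Neither result gives a rate. Rates are known for special perturbations, such as contamination [3] and sampling [9], for Lipschitz losses [10], and, in the risk-neutral case, for problem-dependent transport costs [11].

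The work closest to ours concerns the expectation model. Schultz [17] obtained the Hölder exponent $(p-1)/(p(s+1))$ for a discrepancy $D_0$ adapted to the cone of the continuous recourse variables. Rachev and Römisch [12] and Römisch [15] used larger families of polyhedra. These give a discrepancy and a metric that tests Lipschitz functions on polyhedra, versions of which we denote by $D$ and $\zeta$. Their exponents are $1/(s+1)$ for the discrepancy, when supports are bounded, and $(p-1)/(p-1+s)$ for the metric. Römisch and Vigerske [16] carried this approach over to random recourse costs, which we do not treat.

We determine the best exponent for each of the three distances, for both expectation and CVaR. Let $r\le s$ be the rank of the matrix of the integer recourse variables. Under a moment bound of order $p$, the results are as follows.

| Distance | Earlier exponent (expectation) | Best exponent (expectation and CVaR) |
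|---|---|---|
| $D$ | $\frac1{s+1}$, bounded support | $\min\{1-\frac1p,\frac p{p+r}\}$ |
| $\zeta$, for $r\ge1$ | $\frac{p-1}{p-1+s}$ | $\frac p{p+r-1}$ |
| $D_0$, for $s\ge2$ | $\frac{p-1}{p(s+1)}$ | $\min\{1-\frac1p,\frac p{p+s},\frac1{s-1}\}$ |

The first two exponents do not depend on $s$. A logarithmic factor appears in the second row if $r=1$, and we show that it is necessary. One also appears in the third row if $p(s-2)=s$, and there we leave its necessity open. "Best" refers to the worst case over models; an individual model may behave better. Our main estimate, Proposition 4.3, also has the exact dependence on $\alpha$. In addition, we replace the null-set hypothesis of [18] by a necessary and sufficient condition.

The proofs split the costs into their linear programming relaxation and a bounded remainder. This splitting rests on classical proximity results [2,6] and also underlies convex approximations of recourse models [14]. It is useful here because the unbounded part has polyhedral level sets, while the bounded part has only $O(R^r)$ pieces on a ball of radius $R$. The two parts can thus be truncated at different radii.

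Section 2 introduces the model and the distances. Section 3 describes the value function, Section 4 contains the stability results, and Section 5 proves their sharpness.

## 2. Two-Stage Programs with CVaR and Distances of Measures

The second-stage value function and the total costs are

$$\Phi(t):=\min\{q^\top y+q'^\top y':Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},$$
$$Z(x,h):=c^\top x+\Phi(h-Tx),\qquad x\in\mathbb R^m,\ h\in\mathbb R^s.$$

The following assumptions are in force in all statements.

- **(A1)** $W,W'$ are rational and $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$.
- **(A2)** $\{u:W^\top u\le q,\ W'^\top u\le q'\}\neq\emptyset$.

The cost vectors may be irrational. We put $r:=\operatorname{rank}W$. For fixed $p>1$ and $C>0$, let $\Delta_{p,C}$ be the set of Borel probability measures on $\mathbb R^s$ with $\int\|h\|^p\,d\mu\le C$. Let $\mathcal P_1$ be the set of those with finite first moment.

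For an integrable random variable $Y$ with quantile function $F_Y^{-1}$ and for $\alpha\in[0,1)$, one has

$$\mathrm{CVaR}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1F_Y^{-1}(u)\,du=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac{\mathbb E(Y-\eta)^+}{1-\alpha}\Big\}.\tag{2}$$

For $\alpha>0$ the infimum is attained, and its largest minimizer is $\inf\{\eta:\mathbb P(Y\le\eta)>\alpha\}$; see [1,13]. For $\alpha=0$, (2) gives $\mathbb EY$. It follows from (2) that CVaR is monotone, commutes with adding constants, and satisfies

$$\mathrm{CVaR}_\alpha(Y)-\mathrm{CVaR}_\alpha(Y')\le\frac{\mathbb E(Y-Y')^+}{1-\alpha},\qquad|\mathrm{CVaR}_\alpha(Y)|\le\frac{\|Y\|_p}{(1-\alpha)^{1/p}}.\tag{3}$$

Write $Q_\alpha(x,\mu)$ for $\mathrm{CVaR}_\alpha(Z(x,h))$ when $h$ has law $\mu$. The objective of (1) is then $Q_0+\rho Q_\alpha$. We shall estimate

$$d_\alpha(\mu,\nu):=(1-\alpha)\sup_{x\in\mathbb R^m}|Q_\alpha(x,\mu)-Q_\alpha(x,\nu)|.$$

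By (2),

$$d_\alpha(\mu,\nu)\le\sup_{x,\eta}\Big|\int(Z(x,h)-\eta)^+\,(\mu-\nu)(dh)\Big|.\tag{4}$$

To define the distances we need some linear programming data. Dropping integrality in $\Phi$ gives

$$\Phi_{LP}(t)=\max_{u\in U}u^\top t,$$

where $U$ is the vertex set of the polytope in (A2). The cone $\mathcal K:=W'(\mathbb R_+^{m'})$ has full dimension, since countably many of its translates cover $\mathbb R^s$. Write $\mathcal K=\{t:a^\top t\ge0,\ a\in A\}$, where $A$ contains one normal for each facet, scaled so that $a^\top W$ is integral. The continuous part of the second stage has the value function

$$\Phi_c(t)=\max_{u\in U'}u^\top t\quad(t\in\mathcal K),\qquad\Phi_c(t)=+\infty\quad(t\notin\mathcal K),$$

where $U'$ is the vertex set of $\{u:W'^\top u\le q'\}$. Put $G:=U\cup U'\cup\{0\}$ and $\beta:=1+\max_{u\in G}\|u\|$.

Let $\mathcal N_0$ consist of $A$ and the unit coordinate vectors. Let $\mathcal N$ consist of $\mathcal N_0$, of $G-G$, and of the rows of the inverses of all dual feasible bases of $(W,W')$. Denote by $\mathcal B$ the family of sets

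$$\{h:n^\top h\in I_n\text{ for all }n\in\mathcal N\},$$

where the $I_n\subseteq\mathbb R$ are arbitrary intervals. Define $\mathcal B_0$ in the same way from $\mathcal N_0$. Both families are closed under intersections, translations and positive dilations. Set

$$D(\mu,\nu):=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|,\qquad D_0(\mu,\nu):=\sup_{B\in\mathcal B_0}|\mu(B)-\nu(B)|,$$

$$\zeta(\mu,\nu):=\sup\Big\{\Big|\int_Bf\,d(\mu-\nu)\Big|:B\in\mathcal B,\ f\text{ 1-Lipschitz},\ |f(h)|\le\max\{1,\|h\|\}\Big\}.$$

Replacing $\mathcal B$ by all convex Borel sets gives larger distances $D^*$ and $\zeta^*$.

Each member of $\mathcal B$ or $\mathcal B_0$ is an increasing union of compact members of the same family, so compact polyhedra give the same suprema. In particular, the distances of [15] based on polyhedra with at most $k$ facets lie between $D$ and $D^*$, respectively $\zeta$ and $\zeta^*$, once $k\ge2|\mathcal N|$. Our upper and lower bounds apply to all of them.

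The letter $L$ denotes positive constants that may change between occurrences. Unless stated otherwise, they depend only on $q,q',W,W',p,C$.

## 3. Structure of the Value Function

The first lemma combines the proximity argument of Cook, Gerards, Schrijver and Tardos [6] with a count of cells.

**Lemma 3.1.** *There are $\gamma>0$ and a countable partition of $\mathbb R^s$ into cells $S\in\mathcal B$ with the following properties.*

*(i) $0\le\Phi-\Phi_{LP}\le\gamma$. Hence $|\Phi(t)-\Phi(t')|\le\beta\|t-t'\|+\gamma$.*

*(ii) Every ball of radius $R\ge1$ meets at most $LR^r$ cells.*

*(iii) For each cell $S$ there is $Y_S\subseteq\mathbb Z_+^{\bar m}$ with $|Y_S|\le L$ and*

$$\Phi(t)=\min_{y\in Y_S}\{q^\top y+\Phi_c(t-Wy)\}\qquad(t\in S).\tag{5}$$

*Proof.* The kernel of $(W,W')$ meets each orthant in a rational polyhedral cone. Fix finitely many integral generators for each of these cones.

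Given $t$, let $\bar z$ be optimal for the relaxation and let $z=(y,y')$ be feasible for the mixed-integer problem. By Carathéodory's theorem, $z-\bar z=\sum_i\lambda_ig_i$ with $\lambda_i>0$ and at most $\bar m+m'$ generators $g_i$ from one orthant. If $0\le\lambda_i'\le\lambda_i$, then $\bar z+\sum_i\lambda_i'g_i$ lies componentwise between $\bar z$ and $z$, so it is feasible for the relaxation. Optimality of $\bar z$ implies that each $g_i$ has nonnegative cost.

Therefore $z-\sum_i\lfloor\lambda_i\rfloor g_i$ is mixed-integer feasible and costs no more than $z$. Its distance from $\bar z$ is at most a constant $\Gamma$. By compactness, some optimal mixed-integer solution lies within distance $\Gamma$ of $\bar z$. This proves (i).

Partition $\mathbb R^s$ according to the signs of all components of $M^{-1}t$, where $M$ runs through the dual feasible bases. On each of the finitely many classes, a single basis $M$ is primal feasible and hence optimal. At most $r$ of its columns come from $W$. Subdivide the class by fixing the integer parts of the corresponding components of $M^{-1}t$. The resulting cells belong to $\mathcal B$ and satisfy (ii). On a cell, the $y$-part of the basic solution stays in one unit cube. The nonnegative integer points within distance $\Gamma$ of this cube form a set $Y_S$ as in (iii). ∎

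Enlarging $Y_S$ within $\mathbb Z_+^{\bar m}$ preserves (5). Thus on every unit cube $\Phi$ has a representation (5) with at most $L$ vectors $y$. In particular, $\Phi$ is lower semicontinuous.

For fixed $x$ and $\eta$, we split the integrand in (4) as

$$(Z(x,h)-\eta)^+=f(h)+g(h),\qquad f(h):=\big(c^\top x+\Phi_{LP}(h-Tx)-\eta\big)^+.\tag{6}$$

We call the sets $Tx+S$ shifted cells.

**Lemma 3.2.** *The function $f$ is $\beta$-Lipschitz, its sublevel sets belong to $\mathcal B$, and $0\le g\le\gamma$. For every $v\in\mathbb R$, the intersection of $\{g>v\}$ with a shifted cell is a disjoint union of at most $L$ members of $\mathcal B$.*

*Proof.* The first sentence follows from $U\subseteq G-G$ and Lemma 3.1(i). For the second, put $t=h-Tx$ and $\eta'=\eta-c^\top x$. Consider the affine functions

$$0,\qquad u^\top t-\eta'\quad(u\in U),\qquad q^\top y+u^\top(t-Wy)-\eta'\quad(u\in U',\ y\in Y_S).$$

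Partition $S$ by the signs of their pairwise differences and the signs of $a^\top(t-Wy)$, for $a\in A$ and $y\in Y_S$. This gives at most $L$ members of $\mathcal B$. On each of them, the order of the affine functions and the set of feasible $y\in Y_S$ are constant. By (5), both $f$ and $f+g$ agree there with one of the listed functions. Hence $g$ is affine there with gradient in $G-G$, and the condition $g>v$ again defines a member of $\mathcal B$. ∎

## 4. Continuity and Quantitative Stability

We begin with weak convergence. Say that $\mu_n\to\mu$ in $\mathcal P_1$ if $\mu_n\to\mu$ weakly and $\int\|h\|\,d\mu_n\to\int\|h\|\,d\mu$, as in [5]. On $\Delta_{p,C}$ this is just weak convergence. Let

$$Z^*(x,h):=\lim_{\delta\downarrow0}\ \sup_{\|h'-h\|\le\delta}Z(x,h').$$

By Lemma 3.1(i), $Z\le Z^*\le Z+\gamma$.

**Proposition 4.1.** *The map $(\alpha,x,\mu)\mapsto Q_\alpha(x,\mu)$ is lower semicontinuous on $[0,1)\times\mathbb R^m\times\mathcal P_1$. For $\alpha>0$, it is continuous at $(\alpha,x,\mu)$ if and only if*

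$$\mu\big\{h:Z^*(x,h)>\max\{Z(x,h),\eta^+\}\big\}=0,\tag{7}$$

*where $\eta^+:=\inf\{\eta:\mu\{Z(x,\cdot)\le\eta\}>\alpha\}$.*

*Proof.* Let $(\alpha_n,x_n,\mu_n)\to(\alpha,x,\mu)$. By Skorokhod's representation [7] and Scheffé's lemma, there are random vectors $h_n,h$ with laws $\mu_n,\mu$ such that $h_n\to h$ almost surely and in $L^1$. Put $Y_n=Z(x_n,h_n)$, $Y=Z(x,h)$ and $Y^*=Z^*(x,h)$.

The $Y_n$ are uniformly integrable, and $Y\le\liminf Y_n\le\limsup Y_n\le Y^*$. Thus $\mathbb E(Y-Y_n)^+\to0$ and $\mathbb E(Y_n-Y^*)^+\to0$. By (3) and the continuity of (2) in $\alpha$,

$$\mathrm{CVaR}_\alpha(Y)\le\liminf Q_{\alpha_n}(x_n,\mu_n)\le\limsup Q_{\alpha_n}(x_n,\mu_n)\le\mathrm{CVaR}_\alpha(Y^*).$$

The upper bound is attained by some sequence. Indeed, the set of $h'$ with $\|h'-h\|<1/n$ and $Z(x,h')>Z^*(x,h)-1/n$ is nonempty and open. Let $h_n$ be its first element in a fixed dense sequence. This choice is measurable, and its laws satisfy $\mu_n\to\mu$ and $Q_\alpha(x,\mu_n)\ge\mathrm{CVaR}_\alpha(Y^*)-1/n$. Continuity is therefore equivalent to $\mathrm{CVaR}_\alpha(Y^*)=\mathrm{CVaR}_\alpha(Y)$.

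Condition (7) says that $(Y^*-\eta^+)^+=(Y-\eta^+)^+$ almost surely. Inserting $\eta^+$ in (2) then gives the equality. Conversely, assume the equality and let $\eta$ minimize (2) for $Y^*$. Since $Y\le Y^*$, this $\eta$ also minimizes (2) for $Y$, and $(Y^*-\eta)^+=(Y-\eta)^+$ almost surely. As $\eta\le\eta^+$, condition (7) follows. ∎

Condition (7) holds whenever the discontinuities of $Z(x,\cdot)$ form a null set, so Proposition 4.1 contains [18, Proposition 4.11]. If the relevant marginals have bounded densities, we obtain a rate in the Prokhorov metric $\pi$. Its exponent is the same as for Lipschitz losses, cf. [10].

**Proposition 4.2.** *Let $\mu,\nu\in\Delta_{p,C}$, and assume that $a^\top h$ has a bounded density under $\mu$ for every $a\in A$. Then, for $\alpha\in[0,1)$ and $\|x-x'\|\le1$,*

$$(1-\alpha)|Q_\alpha(x,\mu)-Q_\alpha(x',\nu)|\le L\big(\pi(\mu,\nu)^{1-1/p}+\|x-x'\|^{p/(p+1)}\big),$$

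*where $L$ also depends on $c$, $T$ and the density bounds.*

*Proof.* Write $\pi=\pi(\mu,\nu)$. By Strassen's theorem [7], there are $h,h'$ with laws $\mu,\nu$ such that $E_1:=\{\|h-h'\|>\pi\}$ has probability at most $\pi$. Hölder's inequality gives $\mathbb E\|h-h'\|\le L\pi^{1-1/p}$.

Put $t=h-Tx$, $t'=h'-Tx'$ and $\delta=\pi+\|T(x-x')\|$; we may assume $\delta>0$. Let $E_2$ be the event that $\operatorname{dist}(a^\top t,\mathbb Z)\le\|a\|\delta$ for some $a\in A$. Distinguishing $\|h\|\le R$ from $\|h\|>R$ gives $\mathbb P(E_2)\le LR\delta+CR^{-p}$ for $R\ge1$. Hence $\mathbb P(E_2)\le L\delta^{p/(p+1)}$.

Since $a^\top W$ is integral, outside $E_1\cup E_2$ the conditions $t-Wy\in\mathcal K$ and $t'-Wy\in\mathcal K$ hold for the same $y$. There $|\Phi(t)-\Phi(t')|\le\beta\|t-t'\|$. Together with Lemma 3.1(i), this yields

$$|\Phi(t)-\Phi(t')|\le\beta\|t-t'\|+\gamma\mathbf 1_{E_1\cup E_2}.$$

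Take expectations, and use (3) and $p/(p+1)\ge1-1/p$. ∎

We now come to the main estimate. It needs no assumption on the measures beyond the moment bound. As in Koksma–Hlawka inequalities for non-smooth integrands [8], we integrate over level sets. In the following proofs $\sigma:=\mu-\nu$. We assume $\varepsilon>0$, since each distance vanishes only for $\mu=\nu$.

**Proposition 4.3.** *Let $\mu,\nu\in\Delta_{p,C}$ and $\varepsilon:=D(\mu,\nu)$. Then, for all $\alpha\in[0,1)$,*

$$d_\alpha(\mu,\nu)\le L\,\Omega_\alpha(\varepsilon),\qquad\Omega_\alpha(\varepsilon):=\min\{\varepsilon,1-\alpha\}^{1-1/p}+\min\{\varepsilon^{p/(p+r)},1-\alpha\}.\tag{8}$$

*Proof.* Fix $x,\eta$ and use the splitting (6). By Lemma 3.2, $|\sigma\{f>v\}|=|\sigma\{f\le v\}|\le\varepsilon$. One of these two sets is contained in $\{\beta\|h\|\ge|v-f(0)|\}$. Markov's inequality therefore gives

$$\Big|\int f\,d\sigma\Big|\le\int_0^\infty\min\Big\{\varepsilon,\frac{C\beta^p}{|v-f(0)|^p}\Big\}\,dv\le L\varepsilon^{1-1/p}.\tag{9}$$

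For a shifted cell $S$, let $\varepsilon_S:=\sup\{|\sigma(B)|:B\in\mathcal B,\ B\subseteq S\}$. By Lemma 3.2,

$$\Big|\int_Sg\,d\sigma\Big|\le\int_0^\gamma|\sigma(S\cap\{g>v\})|\,dv\le L\varepsilon_S.$$

Let $\mathcal S_R$ be the family of shifted cells that meet $\{\|h\|\le R\}$, and let $E$ be the complement of their union. Then $\mu(E)\le CR^{-p}$ and $\nu(E)\le\mu(E)+\sum_{S\in\mathcal S_R}\varepsilon_S$. Since $0\le g\le\gamma$,

$$\Big|\int g\,d\sigma\Big|\le L\sum_{S\in\mathcal S_R}\varepsilon_S+LR^{-p}.\tag{10}$$

By Lemma 3.1(ii), the sum is at most $LR^r\varepsilon$ for $R\ge1$. Choosing $R=\varepsilon^{-1/(p+r)}$ and using (4) and (9), we obtain

$$d_\alpha\le L\big(\varepsilon^{1-1/p}+\varepsilon^{p/(p+r)}\big).$$

Next, replacing $\Phi$ by $\Phi_{LP}$ changes $Q_\alpha$ by at most $\gamma$ under either measure. So (2) and (9) also give

$$d_\alpha\le L\big(\varepsilon^{1-1/p}+1-\alpha\big).$$

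These two estimates prove (8) when $\varepsilon\le1-\alpha$.

Finally, $|Z(x,h)-Z(x,0)|\le\beta\|h\|+\gamma$. By (3), both $Q_\alpha(x,\mu)$ and $Q_\alpha(x,\nu)$ are within $L(1-\alpha)^{-1/p}$ of $Z(x,0)$. Thus $d_\alpha\le L(1-\alpha)^{1-1/p}$, which proves (8) when $\varepsilon>1-\alpha$. ∎

If both measures are supported in a fixed ball, the same proof gives $d_\alpha\le L\,D(\mu,\nu)$, with $L$ depending on the ball.

For $\zeta$, only the unperturbed measure needs a moment of order $p$.

**Proposition 4.4.** *Let $\mu\in\Delta_{p,C}$, $\nu\in\mathcal P_1$ and $\varepsilon:=\zeta(\mu,\nu)\le1/2$. Then $d_\alpha(\mu,\nu)\le L\,\omega(\varepsilon)$ for all $\alpha\in[0,1)$, where*

$$\omega(\varepsilon):=\begin{cases}\varepsilon,&r=0,\\ \varepsilon\log(1/\varepsilon),&r=1,\\ \varepsilon^{p/(p+r-1)},&r\ge2.\end{cases}$$

*Proof.* The test function $(f-f(0))/\beta$ gives $|\int f\,d\sigma|\le\beta\varepsilon$. The test function $1$ gives $\varepsilon_S\le\varepsilon$. If $S$ misses $\{\|h\|\le2^j\}$, the test function $\min\{\|h\|,2^j\}$ gives $\varepsilon_S\le2^{-j}\varepsilon$.

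Estimate (10) used the moment bound only for $\mu$. Group the cells by the smallest $j\ge0$ for which they belong to $\mathcal S_{2^j}$. Then (10) with $R=2^k$ yields

$$\Big|\int g\,d\sigma\Big|\le L\varepsilon\sum_{j=0}^k2^{j(r-1)}+L2^{-kp}.$$

Take the least $k$ with $2^k\ge\varepsilon^{-1/(p+r-1)}$ and apply (4). ∎

The smaller family $\mathcal B_0$ resolves the jumps of $\Phi$, but in general not its kinks. We handle the kinks by smoothing, followed by a Koksma–Hlawka argument on subsets as in [4].

**Lemma 4.5.** *Let $s\ge2$ and $\kappa:=1/(s-1)$. Let $F:\mathbb R^s\to\mathbb R$ be continuous and agree at each point with one of at most $H$ affine functions, whose gradients have norm at most $H$. Let $B\in\mathcal B_0$ lie in an axis-parallel cube of side $R$, and assume $|F|\le HR$ at some point of the cube. For probability measures $\mu,\nu$, put $\varepsilon=D_0(\mu,\nu)$ and $w=(\mu+\nu)(B)$. Then*

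$$\Big|\int_BF\,d(\mu-\nu)\Big|\le LR\min\{w,\ w^{1-\kappa}\varepsilon^\kappa\},$$

*where $L$ depends only on $s$ and $H$.*

*Proof.* After translating and rescaling, the cube is $[0,1]^s$. The function $F$ is $H$-Lipschitz, which gives the bound $Lw$. This suffices if $w\le\varepsilon$.

Otherwise put $\ell=(\varepsilon/w)^\kappa<1$, and let $F_\ell$ be a standard mollification of $F$ with radius $\ell$. Then $|F-F_\ell|\le H\ell$, and the derivatives of $F_\ell$ of order $j$, for $1\le j\le s$, are bounded by $L\ell^{1-j}$. Outside at most $H^2$ hyperplanes, $F$ is locally affine. The derivatives of order $j\ge2$ thus vanish outside the $\ell$-neighborhood of these hyperplanes, and their $L^1$-norms on $[-1,2]^s$ are at most $L\ell^{2-j}$.

Fix a smooth function $\chi$ supported in $[-1,2]^s$ and equal to one on $[0,1]^s$. By Leibniz' rule, $k:=\partial_1\cdots\partial_s(\chi F_\ell)$ satisfies $\|k\|_1\le L\ell^{2-s}$. Since $(\chi F_\ell)(h)=\int_{\{b\le h\}}k(b)\,db$, Fubini's theorem gives

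$$\Big|\int_BF_\ell\,d\sigma\Big|=\Big|\int k(b)\,\sigma(B\cap\{h\ge b\})\,db\Big|\le L\varepsilon\ell^{2-s}.$$

The smoothing error is at most $Hw\ell$. Both $w\ell$ and $\varepsilon\ell^{2-s}$ equal $w^{1-\kappa}\varepsilon^\kappa$. ∎

For $s=1$ we have $D_0=D$. For larger $s$ the following holds.

**Proposition 4.6.** *Let $s\ge2$, $\mu,\nu\in\Delta_{p,C}$, $\alpha\in[0,1)$ and $\varepsilon:=D_0(\mu,\nu)\le1/2$. If $p(s-2)\ne s$, then*

$$d_\alpha(\mu,\nu)\le L\varepsilon^{\theta_0},\qquad\theta_0:=\min\Big\{1-\frac1p,\ \frac p{p+s},\ \frac1{s-1}\Big\}.$$

*If $p(s-2)=s$, the estimate holds with the additional factor $(\log(1/\varepsilon))^{1/(s-1)}$.*

*Proof.* We again use (4) and (6). Decompose $\mathbb R^s$ into $[-1,1]^s$ and the shells $[-2^j,2^j]^s\setminus[-2^{j-1},2^{j-1}]^s$, $j\ge1$. Each shell consists of $2s$ disjoint boxes and has $(\mu+\nu)$-measure at most $L2^{-jp}$. Applying Lemma 4.5 to $f-f(0)$ gives

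$$\Big|\int f\,d\sigma\Big|\le L\sum_{j\ge0}\min\big\{2^{j(1-p)},\ 2^{j(1-p(1-\kappa))}\varepsilon^\kappa\big\}.$$

Split the sum at $2^j=\varepsilon^{-1/p}$. If $p(1-\kappa)\neq1$, it is at most $L(\varepsilon^{1-1/p}+\varepsilon^\kappa)$. If $p(1-\kappa)=1$, it is at most $L\varepsilon^\kappa\log(1/\varepsilon)$. In the latter case $p(s-2)=s-1<s$, which implies $\kappa>p/(p+s)\ge\theta_0$. So in both cases the sum is at most $L\varepsilon^{\theta_0}$.

For $g$, use the cubes $P_z=z+[0,1)^s$, $z\in\mathbb Z^s$. Their masses $w_z=(\mu+\nu)(P_z)$ satisfy $\sum_zw_z(1+\|z\|)^p\le L$. On $P_z-Tx$, a representation (5) holds with at most $L$ vectors $y$. The signs of $a^\top(h-Tx-Wy)$ divide $P_z$ into at most $L$ members of $\mathcal B_0$, on each of which the feasible $y$ are fixed.

On such a member, $g$ is the difference of two expressions formed by maxima and minima of at most $L$ affine functions with gradients in $G$. This difference extends continuously to $\mathbb R^s$ by the same formula, and it is bounded by $\gamma$ on the member. Lemma 4.5 thus gives $|\int_{P_z}g\,d\sigma|\le Lw_z^{1-\kappa}\varepsilon^\kappa$.

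Use this bound for $\|z\|\le R$ and the bound $\gamma w_z$ for the other cubes. Since $(1-\kappa)/\kappa=s-2$, Hölder's inequality yields

$$\Big|\int g\,d\sigma\Big|\le L\varepsilon^\kappa\Big(\sum_{\|z\|\le R}(1+\|z\|)^{-p(s-2)}\Big)^\kappa+LR^{-p}.$$

Take $R=\varepsilon^{-1/(p+s)}$, so that $R^{-p}=\varepsilon^{p/(p+s)}$. If $p(s-2)>s$, the sum is bounded. If $p(s-2)=s$, it is at most $L\log(1/\varepsilon)$. If $p(s-2)<s$, it is at most $LR^{s-p(s-2)}$, and $(\varepsilon R^{s-p(s-2)})^\kappa=R^{-p}$. This proves the assertion in each case. ∎

The dependence on $\alpha$ in (8) lets us pass to other risk measures. For $1\le k<p$ and $1/k+1/k'=1$, consider

$$\mathcal R(Y)=\sup_{\phi\in\Sigma}\int_0^1\phi(u)F_Y^{-1}(u)\,du,\tag{11}$$

where $\Sigma$ is an $L^{k'}$-bounded family of nondecreasing, right-continuous probability densities on $[0,1)$. Every real-valued law-invariant coherent risk measure on $L^k$ over an atomless space has this form [19].

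**Corollary 4.7.** *Let $\mu,\nu\in\Delta_{p,C}$ and $\varepsilon=D(\mu,\nu)$. For $\mathcal R$ as in (11) and every $x$, the values of $\mathcal R(Z(x,h))$ under $\mu$ and $\nu$ differ by at most*

$$L\big(\varepsilon^{1/k-1/p}+\varepsilon^{p/(k(p+r))}\big),$$

*where $L$ also depends on $k$ and $\Sigma$.*

*Proof.* Put

$$v(u)=(1-u)^{-1/p}\mathbf 1_{\{1-u<\varepsilon\}}+\mathbf 1_{\{1-u<\varepsilon^{p/(p+r)}\}},$$

and let $J$ be the difference of the two quantile functions. By (8), $|\int_\alpha^1J|\le L\int_\alpha^1v$ for every $\alpha\in[0,1)$. Given $\phi\in\Sigma$, integrate this inequality against the measure on $[0,1)$ that gives mass $\phi(u)$ to $[0,u]$. Fubini's theorem gives $|\int\phi J|\le L\int\phi v\le L\|\phi\|_{k'}\|v\|_k$. Computing $\|v\|_k$ and taking the supremum over $\phi$ completes the proof. ∎

Finally, we turn to optimal values and solutions, using the standard growth-function argument [12,15]. Let $X$ be closed and let $V\subseteq\mathbb R^m$ be open and bounded. Denote by $\varphi_V(\mu)$ and $\psi_V(\mu)$ the infimum and the set of minimizers of $Q(\cdot,\mu):=Q_0(\cdot,\mu)+\rho Q_\alpha(\cdot,\mu)$ on $X\cap\operatorname{cl}V$. As in [18], $\psi_V(\mu)$ is a complete local minimizing (CLM) set if $\emptyset\ne\psi_V(\mu)\subseteq V$. Put

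$$\Gamma_\mu(\tau):=\inf\{Q(x,\mu)-\varphi_V(\mu):x\in X\cap\operatorname{cl}V,\ \operatorname{dist}(x,\psi_V(\mu))\ge\tau\}.$$

**Corollary 4.8.** *Let $\mu,\nu\in\mathcal P_1$, let $\psi_V(\mu)$ be a CLM set, and put $b:=d_0(\mu,\nu)+\rho\,d_\alpha(\mu,\nu)/(1-\alpha)$. Then the following holds.*

*(i) $|\varphi_V(\mu)-\varphi_V(\nu)|\le b$.*

*(ii) $\Gamma_\mu(\tau)>0$ for $\tau>0$, and every $x\in\psi_V(\nu)$ satisfies $\Gamma_\mu(\operatorname{dist}(x,\psi_V(\mu)))\le2b$.*

*(iii) If $b$ is sufficiently small, $\psi_V(\nu)$ is a CLM set.*

*Proof.* The two objectives differ by at most $b$ everywhere. This gives (i) and shows that points of $\psi_V(\nu)$ are $2b$-optimal under $\mu$. By Proposition 4.1 and compactness, both solution sets are nonempty and compact, and $\Gamma_\mu(\tau)>0$ for $\tau>0$. This proves (ii). The distance $\tau_0$ from $\psi_V(\mu)$ to the complement of $V$ is positive. If $2b<\Gamma_\mu(\tau_0)$, then (ii) implies $\psi_V(\nu)\subseteq V$. ∎

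The same proof applies to the pure risk model. Inserting Proposition 4.3, 4.4 or 4.6 gives quantitative counterparts of all three assertions of [18, Proposition 4.12], with no condition on the mass of the discontinuities.

## 5. Sharpness of the Estimates

To match the term $R^r\varepsilon$ in the proof of Proposition 4.3, we need a signed measure that detects $N^r$ corners of $\Phi$ while remaining bounded on convex sets. We use mixed differences whose step sizes are of very different orders. For $\ell_1,\dots,\ell_r>0$ and $n\in\mathbb Z$, let $\tau_{i,n}$ be the uniform distribution on $(n,n+\ell_i)$ minus that on $(n-\ell_i,n)$. For $v\in\mathbb Z^r$, put $\sigma_v:=\tau_{1,v_1}\otimes\dots\otimes\tau_{r,v_r}$.

**Lemma 5.1.** *For all integers $r,N\ge1$ and all $\ell\in(0,1/4]$, there are $\ell_1,\dots,\ell_r\in(0,\ell]$ such that*

$$\sum_{v\in\{1,\dots,N\}^r}|\sigma_v(B)|\le5^r\qquad\text{for every convex Borel set }B\subseteq\mathbb R^r.\tag{12}$$

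*Proof.* For $r=1$, a term vanishes unless $(v-\ell_1,v+\ell_1)$ contains an endpoint of $B$. So the sum is at most $2$.

Let $r\ge2$, and choose $\ell_1,\dots,\ell_{r-1}$ by induction. Boundaries of convex sets are Lebesgue null, so we may assume that $B$ is nonempty, compact and contained in $[0,N+1]^r$. Let $[b_-,b_+]$ be its projection onto the last coordinate, and let $B_t$ be its section at height $t$. Write $v=(v',n)$.

At most two values of $n$ have distance less than $1/2$ from $\{b_-,b_+\}$. Since $\tau_{r,n}$ has total variation $2$, each of them contributes at most $2\cdot5^{r-1}$ to the sum.

For any other $n$, the interval $(n-1/4,n+1/4)$ either misses $[b_-,b_+]$, in which case $n$ contributes nothing, or lies in $[b_-+1/4,b_+-1/4]$. In the second case, take $t,t'$ in this interval. Join a point of $B$ at height $t$ to a point of $B$ at height $b_+$ if $t'>t$, or at height $b_-$ if $t'<t$. Convexity shows that $B_t$ and $B_{t'}$ have Hausdorff distance at most $4\sqrt r(N+1)|t-t'|$. By Steiner's formula, their symmetric difference has $(r-1)$-dimensional volume at most $L'|t-t'|$, where $L'$ depends only on $r$ and $N$.

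The density of $\sigma_{v'}$ is bounded in modulus by $(\ell_1\cdots\ell_{r-1})^{-1}$. Therefore

$$|\sigma_{(v',n)}(B)|=\frac1{\ell_r}\Big|\int_{n-\ell_r}^n\big(\sigma_{v'}(B_{t+\ell_r})-\sigma_{v'}(B_t)\big)\,dt\Big|\le\frac{L'\ell_r}{\ell_1\cdots\ell_{r-1}}.$$

Choose $\ell_r\le\ell$ so that the right-hand side is at most $N^{-r}$. The full sum is then at most $4\cdot5^{r-1}+1\le5^r$. ∎

**Proposition 5.2.** *Let $p>1$, $C>0$ and $1\le r\le s$. In each case below there are a model with $s$ rows satisfying (A1) and (A2), and a constant $c_0>0$, with the following property. For every $\varepsilon\in(0,1/2]$ and $\alpha\in[0,1)$, there are $\mu,\nu\in\Delta_{p,C}$ with densities for which $\Lambda:=(1-\alpha)|Q_\alpha(0,\mu)-Q_\alpha(0,\nu)|$ satisfies:*

*(i) $D^*(\mu,\nu)\le\varepsilon$ and $\Lambda\ge c_0\,\Omega_\alpha(\varepsilon)$, the model having $\operatorname{rank}W=r$;*

*(ii) $\zeta^*(\mu,\nu)\le\varepsilon$ and $\Lambda\ge c_0(1-\alpha)\,\omega(\varepsilon)$, the model having $\operatorname{rank}W=r$;*

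*(iii) $D_0(\mu,\nu)\le\varepsilon$ and $\Lambda\ge c_0(1-\alpha)\,\varepsilon^{\theta_0}$, provided $s\ge2$.*

*Proof.* Let $\lambda$ be uniform on $(-\ell_0,0)^s$, with $\ell_0<1$ so small that its $p$-th moment is at most $C/2$. In both models below, $\Phi$ vanishes on this cube.

Suppose $\sigma=\sigma^+-\sigma^-$, where the nonnegative measures $\sigma^\pm$ have densities, are concentrated on $\{\Phi\ge0\}$, and have equal mass $w\le1-\alpha$ and $p$-th moments at most $C/2$. Then

$$\mu=(1-w)\lambda+\sigma^+,\qquad\nu=(1-w)\lambda+\sigma^-$$

belong to $\Delta_{p,C}$. Under both measures, $Z(0,h)$ is nonnegative and vanishes with probability at least $\alpha$. By (2),

$$Q_\alpha(0,\cdot)=\frac{Q_0(0,\cdot)}{1-\alpha}\ \text{ at }\mu\text{ and }\nu,\qquad\Lambda=\Big|\int\Phi\,d\sigma\Big|.\tag{13}$$

It remains to construct $\sigma$. Below, $c_1>0$ is a sufficiently small constant independent of $\varepsilon$ and $\alpha$.

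*The model for (i) and (ii).* Let the columns of $M$ be a basis of the lattice $\{z\in\mathbb Z^r:\sum_iz_i\text{ even}\}$. Let $u\in\mathbb R^s$ have $r$ ones followed by zeros, and put

$$W=\begin{pmatrix}M&-M\\0&0\end{pmatrix},\qquad W'=\begin{pmatrix}-I_r&0&0\\0&I_{s-r}&-I_{s-r}\end{pmatrix},\qquad q=W^\top u,\quad q'=0.$$

Then (A1) holds, and $u$ verifies (A2). The second stage minimizes $\sum_iz_i$ over lattice points $z\ge(t_1,\dots,t_r)$. Hence

$$\Phi(t)=n(t)+\frac{1-(-1)^{n(t)}}2,\qquad n(t):=\sum_{i=1}^r\lceil t_i\rceil.$$

For even $N$, apply Lemma 5.1 with $\ell=N^{-r}/4$. Extend each $\sigma_v$ to $\mathbb R^s$ by taking its product with the uniform distribution on $(0,\ell)^{s-r}$. By Fubini's theorem, (12) remains valid. The positive and negative parts of $\sigma_v$ each have mass $2^{r-1}$. They are concentrated on $\{\Phi>0\}$, within distance $\ell\sqrt s$ of $(v,0)$.

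Let $J_N$ be the set of the $N^r/2$ points of $\{1,\dots,N\}^r$ with even coordinate sum. We have $\int d\tau_{i,n}=0$, $\int\lceil t\rceil\,d\tau_{i,n}=1$ and $\int(-1)^{\lceil t\rceil}d\tau_{i,n}=-2(-1)^n$. Consequently,

$$\int\Phi\,d\sigma_v=\mathbf 1_{\{r=1\}}+(-2)^{r-1}\qquad(v\in J_N).\tag{14}$$

This number is independent of $v$ and has modulus at least $2$.

*(i)* Let $N$ be the least even integer with $N\ge\varepsilon^{-1/(p+r)}$. Put $b=\min\{\varepsilon^{p/(p+r)},1-\alpha\}$ and

$$\sigma=c_1bN^{-r}\sum_{v\in J_N}\sigma_v.$$

The masses of $\sigma^\pm$ are at most $Lc_1b$, and their moments are at most $Lc_1bN^p\le Lc_1$. So (13) applies. By (12), $D^*(\mu,\nu)\le5^rc_1bN^{-r}\le\varepsilon$. By (14), $\Lambda\ge c_1b$.

For the other term of $\Omega_\alpha$, put $b=\min\{\varepsilon,1-\alpha\}$ and $R=b^{-1/p}$. Let $\lambda_R$ be uniform on $(R,R+1)^s$, and take $\sigma=c_1b(\lambda_R-\lambda)$. Again (13) applies, $D^*(\mu,\nu)\le\varepsilon$, and $\Lambda\ge c_1bR=c_1b^{1-1/p}$. One of the two constructions therefore gives $\Lambda\ge c_1\Omega_\alpha(\varepsilon)/2$.

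*(ii)* Let $N$ be the least even integer with $N\ge\varepsilon^{-1/(p+r-1)}$, and put

$$\sigma=c_1(1-\alpha)\,\varepsilon\sum_{v\in J_N}\|v\|^{-1}\sigma_v.$$

The sum $\sum_{v\in J_N}\|v\|^{-1}$ has order $\log N$ for $r=1$ and order $N^{r-1}$ for $r\ge2$. Thus the masses of $\sigma^\pm$ and, by (14), the number $|\int\Phi\,d\sigma|$ lie between constant multiples of $c_1(1-\alpha)\omega(\varepsilon)$. The moments are at most $Lc_1\varepsilon N^{p+r-1}\le Lc_1$. As $\omega$ is bounded on $(0,1/2]$, (13) applies.

For a test function $F$ in the definition of $\zeta^*$ and a convex set $B$, comparison with the constant $F(v,0)$ gives

$$\Big|\int_BF\,d\sigma_v\Big|\le\|v\|\,|\sigma_v(B)|+2^r\ell\sqrt s.$$

By (12), $\zeta^*(\mu,\nu)\le c_1\varepsilon(5^r+2^r\sqrt s)\le\varepsilon$.

*(iii)* If $\theta_0$ equals $1-1/p$ or $p/(p+s)$, use (i) with $r=s$ and $D_0\le D^*$. Otherwise $\theta_0=1/(s-1)$. Take $W=0$ and $q=0$. Let $W'$ have the column $e_1$ with cost one, and the columns $-e_1$ and $\pm(e_i-e_1)$, $i\ge2$, with cost zero. Then (A1) and (A2) hold, $\mathcal B_0$ is the family of boxes, and

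$$\Phi(t)=(t_1+\dots+t_s)^+.$$

Put $N=\lceil\varepsilon^{-1/(s-1)}\rceil$. Consider the $N^{s-1}$ points $v\in\mathbb Z^s$ with $v_1,\dots,v_{s-1}\in\{1,\dots,N\}$ and $\sum_iv_i=1-s$. With $\delta_t$ denoting the Dirac measure, set

$$\xi_v=\bigotimes_{i=1}^s\big(\delta_{(v_i+1)/N}-\delta_{v_i/N}\big).$$

On a given interval, the $i$-th factor is nonzero for at most two values of $v_i$. Hence $\sum_v|\xi_v(B)|\le2^s$ for every box $B$.

Let $\sigma$ be the convolution of $c_1(1-\alpha)N^{1-s}\sum_v\xi_v$ with the uniform distribution on $(-1/(2sN),0)^s$. Its support is bounded independently of $N$, and its total variation is at most $2^sc_1(1-\alpha)$. So (13) applies, and $D_0(\mu,\nu)\le2^sc_1N^{1-s}\le\varepsilon$.

Exactly one atom of $\xi_v$ has positive coordinate sum. That sum is $1/N$, and the atom has weight $+1$. After the convolution it contributes at least $1/(2N)$ to the integral of $\Phi$, and the other atoms contribute zero. Thus $\Lambda\ge c_1(1-\alpha)/(2N)$, which completes the proof. ∎

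By (13), the lower bounds carry over to the optimal value of (1) with $X=\{0\}$, for every $\rho\ge0$. The second construction in (i) has $\nu=\lambda$ and $\pi(\mu,\nu)\le\varepsilon$, so the exponent $1-1/p$ in Proposition 4.2 is sharp as well.

Allowing the Hölder constant to depend on the unperturbed measure does not improve the exponents.

**Corollary 5.3.** *Fix $\alpha\in[0,1)$. Let $d$ be one of the three distances in Proposition 5.2, and let $\theta$ be the corresponding exponent: $\min\{1-1/p,\,p/(p+r)\}$, $p/(p+r-1)$ or $\theta_0$. In the corresponding model there are $\mu,\nu_1',\nu_2',\ldots\in\Delta_{p,C}$, all with densities, such that $d(\mu,\nu_k')\to0$ and*

$$\frac{|Q_\alpha(0,\mu)-Q_\alpha(0,\nu_k')|}{d(\mu,\nu_k')^{\theta'}}\to\infty\qquad\text{for every }\theta'>\theta.$$

*Proof.* Let $(\mu_k,\nu_k)$ be the pair constructed above for $\varepsilon=2^{-k}$. Put $w_k=1/(k(k+1))$ and

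$$\mu=\sum_{k\ge1}w_k\mu_k,\qquad\nu_k'=\mu+w_k(\nu_k-\mu_k).$$

These are mixtures of the constructed measures. They therefore lie in $\Delta_{p,C}$, have densities, and satisfy the first identity in (13). Hence $d(\mu,\nu_k')\le2^{-k}$, while the numerator is at least a positive constant times $w_k2^{-k\theta}$. ∎

## References

1. Acerbi, C., Tasche, D.: On the coherence of Expected Shortfall. *J. Banking & Finance* **26**, 1487–1503 (2002)
2. Blair, C.E., Jeroslow, R.G.: The value function of a mixed integer program: I. *Discrete Math.* **19**, 121–138 (1977)
3. Branda, M.: Local stability and differentiability of the mean–Conditional Value at Risk model defined on the mixed-integer loss functions. *Kybernetika* **46**, 362–373 (2010)
4. Brandolini, L., Colzani, L., Gigante, G., Travaglini, G.: On the Koksma–Hlawka inequality. *J. Complexity* **29**, 158–172 (2013)
5. Claus, M., Krätschmer, V., Schultz, R.: Weak continuity of risk functionals with applications to stochastic programming. *SIAM J. Optim.* **27**, 91–109 (2017)
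6. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. *Math. Programming* **34**, 251–264 (1986)
7. Dudley, R.M.: *Real Analysis and Probability* (Cambridge University Press, Cambridge 2002)
8. Harman, G.: Variations on the Koksma–Hlawka inequality. *Unif. Distrib. Theory* **5**, 65–78 (2010)
9. Krätschmer, V.: First order asymptotics of the sample average approximation method to solve risk averse stochastic programs. arXiv:2107.13863
10. Mulumudi, D.K., Manupriya, P., Aminian, G., Raj, A.: On the generalization and robustness in Conditional Value-at-Risk. arXiv:2602.18053 (2026)
11. Peyrousset, N., Tran, B.: Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087 (2026)
12. Rachev, S.T., Römisch, W.: Quantitative stability in stochastic programming: the method of probability metrics. *Math. Oper. Res.* **27**, 792–818 (2002)
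13. Rockafellar, R.T., Uryasev, S.: Conditional Value-at-Risk for general loss distributions. *J. Banking & Finance* **26**, 1443–1471 (2002)
14. Romeijnders, W., Schultz, R., van der Vlerk, M.H., Klein Haneveld, W.K.: A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.* **26**, 426–447 (2016)
15. Römisch, W.: Stability of stochastic programming problems. In: A. Ruszczyński, A. Shapiro (eds.) *Stochastic Programming* (Elsevier, Amsterdam 2003) 483–554
16. Römisch, W., Vigerske, S.: Quantitative stability of fully random mixed-integer two-stage stochastic programs. *Optim. Lett.* **2**, 377–388 (2008)
17. Schultz, R.: Rates of convergence in stochastic programs with complete integer recourse. *SIAM J. Optim.* **6**, 1138–1152 (1996)
18. Schultz, R., Tiedemann, S.: Conditional Value-at-Risk in stochastic programs with mixed-integer recourse. *Math. Programming* **105**, 365–386 (2006)
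19. Shapiro, A.: On Kusuoka representation of law invariant risk measures. *Math. Oper. Res.* **38**, 142–152 (2013)
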